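# Statistical inference for risk measures without mixing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every stationary and ergodic sequence of observations, the empirical expectile inherits its limit behaviour from a single partial sum. We show that this property characterizes expectiles among the law-invariant coherent risk measures, and shortfall risk measures among the convex ones. A weak form of it characterizes Z-functionals among all continuous functionals on a finite sample space. The dividing line is the mixing rate $n^{-1/3}$. Under faster mixing, one scalar central limit theorem suffices for every smooth functional. Under any rate that is not $o(n^{-1/3})$ it suffices only for Z-functionals, and these need no mixing at all. Under slower polynomial mixing the remaining functionals admit no locally uniformly $\sqrt n$-consistent estimator. We also determine the exact rates for the Value at Risk and the Average Value at Risk.

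## 1 Introduction

We work on an atomless probability space and write $\mathbf F_1$ for the set of distribution functions with finite mean. Distribution functions are identified with measures, and $Ff:=\int f\,dF$. By a *convex risk measure* we mean a law-invariant, monotone, cash-invariant and convex map $\rho:L^1\to\mathbb R$ with $\rho(0)=0$. It is *coherent* if it is also positively homogeneous. The induced functional on $\mathbf F_1$ is denoted by $\mathcal R$. We call $\rho$ a *shortfall risk measure* if $\mathcal R(F)$ is the unique solution $m$ of
$$\int\ell(x-m)\,dF(x)=0\tag{1}$$
for a convex, non-decreasing Lipschitz function $\ell$ with $\operatorname{sign}\ell(x)=\operatorname{sign}x$. The choice
$$\ell(x)=U_\alpha(x):=\alpha x^+-(1-\alpha)x^-,\qquad 1/2\le\alpha<1,$$
gives the expectile $\mathcal R_\alpha$ of Newey and Powell [19]. Expectiles are coherent [2], and they are the only coherent risk measures that are elicitable [10, 23, 24].

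Let $\widehat F_n$ be the empirical distribution function of a stationary sequence with marginal $F$. Krätschmer and Zähle [17] proved asymptotic normality and bootstrap consistency of $\mathcal R_\alpha(\widehat F_n)$ by a functional delta-method. Their hypotheses force the dependence coefficients to be $o(1/n)$. In their comparison of risk measures (Table 1 in [17]), the expectile and the Average Value at Risk behave alike. Related results can be found in [4, 16] for dependent data and in [13] for independent data.

The functional delta-method restricts the dependence of the entire empirical process. Yet the limit law involves only one real-valued sequence $(\psi(X_i))$, where $\psi$ is the influence function, and standard errors are computed from this sequence alone. We ask when assumptions on one such sequence are enough. The answers are as follows.

* For shortfall risk measures they are always enough. Limit laws and bootstrap consistency pass from $\widehat F_n\psi$ to $\mathcal R(\widehat F_n)$ and back, under ergodicity alone.
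* For no other convex risk measure are they enough. This remains so if $(\psi(X_i))$ is a bounded martingale difference sequence and the data are $\beta$-mixing at rate $n^{-1/3}$ (Theorem 3.1). Behind this is a statement on arbitrary continuous functionals, in which the rate $n^{-1/3}$ is exact (Theorem 2.2).
* The plug-in estimator is not to blame. Under the mixing rate $n^{-b}$ with $b<1/3$, the optimal rate of estimation is $n^{-1/2}$ for smooth Z-functionals and $n^{-2b/(1+b)}$ for all other smooth functionals without critical points (Theorem 2.4).
* Among coherent risk measures, the property at one single continuous distribution already forces $\psi$ to be the score of an expectile (Theorem 3.3).

Thus elicitability, a notion from forecast evaluation, can be recognized from limit theory.

The exponent $1/3$ has a simple explanation. Suppose that a hidden regime occupies a fraction $\varepsilon$ of the time, in spells of length about $\varepsilon n$. This costs $\beta(\varepsilon n)\approx\varepsilon$, and a sample of size $n$ may well miss the regime. The sample then looks as if it came from a distribution at distance $\varepsilon$ from $F$, in a direction which $\psi$ need not detect. If the level set of the functional is curved, the resulting error is $\varepsilon^2$. This matters from $\varepsilon=n^{-1/4}$ on, that is, when $\beta(n^{3/4})\approx n^{-1/4}$. The main work is to find a curved point of a functional that is merely continuous, and to exploit it exactly at the critical rate.

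Several ingredients have predecessors. The positive result for (1) uses the classical argument for monotone estimating equations [15]. What we believe to be new are the converse statements and the thresholds. The passage from convex acceptance and rejection sets to (1) is due to Weber [23]. Touching non-convex sets by paraboloids is a standard device [1, 14]. Rare long excursions are a classical source of counterexamples under mixing [7], and the rate $n^{-b/(1+b)}$ for averages appears in [20]. That quadratic terms may dominate under long memory is known for U- and V-statistics [3, 9].

Section 2 treats general functionals and Section 3 treats risk measures. The results of Section 2 are proved in Section 4, and those of Section 3 in Section 5. The Appendix contains a moment bound.

## 2 Z-functionals and the rate $n^{-1/3}$

For a strictly stationary sequence $(X_i)_{i\in\mathbb Z}$ with marginal $F$, put $\mathcal F_k:=\sigma(X_i:i\le k)$. Let $\beta(n)$ be the coefficient of absolute regularity between $\mathcal F_0$ and $\sigma(X_i:i\ge n)$. As in [8, 17], let
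$$\widetilde\alpha(n):=\sup_x\big\|\mathbb P[X_n\le x\mid\mathcal F_0]-F(x)\big\|_1 .$$
Both sequences are non-increasing, and $\widetilde\alpha\le\beta$. Our positive results use only $\widetilde\alpha$, whereas our counterexamples to rate conditions obey bounds on $\beta$.

A *rate* is a non-increasing sequence $a:\mathbb N\to(0,1]$. A *score* for $F$ is any $\psi\in L^1(F)$ with $F\psi=0$. We denote by $\mathcal M(F,\psi,a)$ the class of all stationary and ergodic sequences with marginal $F$ such that
$$\beta(n)\le a(n)\ \text{ for all }n,\qquad \mathbb E[\psi(X_1)\mid\mathcal F_0]=0 .$$
This class contains the i.i.d. sequence. The rate $a\equiv1$ imposes no mixing. If $\psi\in L^2(F)$, the central limit theorem for stationary ergodic martingale differences [5] gives
$$\sqrt n\,\widehat F_n\psi\leadsto \mathrm N_{0,F\psi^2}\tag{2}$$
throughout the class, exactly as for independent data.

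In the rest of this section, $A\subset\mathbb R$ is a finite set with at least two points. Let $\Delta=\Delta_A$ be the simplex of distributions on $A$, and $\Delta^\circ$ its relative interior. Let $T:\Delta\to\mathbb R$ be continuous on $\Delta^\circ$. If $T$ is differentiable at $F$, we identify its derivative with a score for $F$, the *influence function*. Local extrema are always understood in the non-strict sense and within $\Delta^\circ$.

### 2.1 Asymptotic distribution

**Definition 2.1.** (i) $T$ is a *Z-functional* if every $F\in\Delta^\circ$ has a score $\psi_F\neq0$ such that
$$\operatorname{sign}\big(T(G)-T(F)\big)=\operatorname{sign}(G\psi_F)\qquad\text{for all }G\in\Delta^\circ.\tag{3}$$

(ii) $T$ is *$a$-balanced* if every $F\in\Delta^\circ$ has a score $\psi_F$ such that, for every sequence in $\mathcal M(F,\psi_F,a)$,
$$\mathbb P[T(\widehat F_n)>T(F)]\to\tfrac12\qquad\text{and}\qquad\mathbb P[T(\widehat F_n)<T(F)]\to\tfrac12.\tag{4}$$

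Z-functionals have convex level sets. Among continuous and nowhere locally constant functionals they are the elicitable ones [18, 22], although we shall not use this fact. Condition (4) is deliberately weak. It follows from any centered non-degenerate normal limit, under any scaling. No differentiability is assumed, and $\psi_F$ need not be related to $T$ in any other way.

**Theorem 2.2.** *Let $a$ be a rate.*

*(i) If $\limsup_n n^{1/3}a(n)>0$, then $T$ is $a$-balanced if and only if it is a Z-functional.*

*(ii) Let $n^{1/3}a(n)\to0$, and let $T$ have a locally Lipschitz derivative on $\Delta^\circ$, with influence functions $\psi_F$. Then*
$$T(\widehat F_n)-T(F)=\widehat F_n\psi_F+o_{\mathbb P}(n^{-1/2})\tag{5}$$
*for every stationary sequence with marginal $F\in\Delta^\circ$ and $\widetilde\alpha\le a$. In particular, $T$ is $a$-balanced if its derivative vanishes nowhere.*

By (i), a functional that is balanced at the rate $n^{-1/3}$ is balanced without any mixing. No functional has a critical exponent strictly between $0$ and $1/3$.

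**Example 2.3.** Let $\rho(X):=\mathbb E[X\vee X']$, where $X'$ is an independent copy of $X$. This risk measure is coherent. For $A=\{x_1<\dots<x_N\}$ we have
$$\mathcal R(F)=x_N-\sum_{j<N}(x_{j+1}-x_j)F(x_j)^2 .$$
This is a strictly concave polynomial without critical points in $\Delta^\circ$. For $N\ge3$ it is not a Z-functional, so it is $a$-balanced if and only if $a(n)=o(n^{-1/3})$. ◇

### 2.2 Optimal rates of estimation

Fix $b\in(0,1/3)$ and put $a_b(n):=n^{-b}$. We call $T$ *slow at* $F\in\Delta^\circ$ if the following holds for every score $\psi$ for $F$ and every neighbourhood $O$ of $F$. There is $c>0$ such that, for all large $n$, every estimator $\widehat T_n=\widehat T_n(X_1,\dots,X_n)$ satisfies
$$\mathbb P\big[|\widehat T_n-T(G)|\ge c\,n^{-2b/(1+b)}\big]\ge2/5$$
for some sequence, with marginal $G$, that either belongs to $\mathcal M(F,\psi,a_b)$ or is i.i.d. with $G\in O$. Note that $2b/(1+b)<1/2$.

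**Theorem 2.4.** *(i) If $T$ has no local extremum and is not a Z-functional, then it is slow at some $F\in\Delta^\circ$.*

*(ii) If $T$ has a locally Lipschitz derivative with influence functions $\psi_F$, then $T(\widehat F_n)-T(F)=O_{\mathbb P}(n^{-2b/(1+b)})$.*

*(iii) If $T$ is a locally Lipschitz Z-functional with $\psi_F$ as in (3), then $T(\widehat F_n)-T(F)=O_{\mathbb P}(n^{-1/2})$.*

*The bounds in (ii) and (iii) are uniform over $F$ in compact subsets of $\Delta^\circ$ and over $\mathcal M(F,\psi_F,a_b)$.*

## 3 Nonparametric estimation of risk measures

Let $\rho$ be a convex risk measure. It is $L^1$-continuous by Theorem 4.1 in [6]. Hence $\mathcal R$ is continuous for the Wasserstein distance $\int|F(x)-G(x)|\,dx$, and Lipschitz continuous if $\rho$ is coherent.

### 3.1 Asymptotic distribution

**Theorem 3.1.** *Let $a$ be a rate with $\limsup_n n^{1/3}a(n)>0$, and let $b\in(0,1/3)$. The following are equivalent.*

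*(a) $\rho$ is a shortfall risk measure.*

*(b) For every $F\in\mathbf F_1$ there are constants $d_+,d_->0$ and a score $\psi_F$, non-zero unless $F$ is a point mass, such that every stationary and ergodic sequence with marginal $F$ satisfies*
$$\mathcal R(\widehat F_n)-\mathcal R(F)=(1+o(1))\Big(\frac{(\widehat F_n\psi_F)^+}{d_+}-\frac{(\widehat F_n\psi_F)^-}{d_-}\Big)\qquad\mathbb P\text{-a.s.}\tag{6}$$

*(c) The restriction of $\mathcal R$ to every simplex $\Delta_A$ is $a$-balanced.*

*(d) Every finitely supported $F$ has a score $\psi_F$ such that $\mathcal R(\widehat F_n)-\mathcal R(F)=O_{\mathbb P}(n^{-1/2})$ for every sequence in $\mathcal M(F,\psi_F,a_b)$.*

*For coherent $\rho$, these conditions hold if and only if $\rho$ is an expectile. If they fail, then the restriction of $\mathcal R$ to some $\Delta_A$ is slow at some point.*

**Remark 3.2.** Under (a), put $m:=\mathcal R(F)$. One may take $\psi_F=\ell(\cdot-m)$ and $d_\pm=\int\ell'_\mp(x-m)\,dF(x)$, where $\ell'_-$ and $\ell'_+$ are the one-sided derivatives. For the expectile,
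$$d_+=(1-2\alpha)F(m)+\alpha,\qquad d_-=(1-2\alpha)F(m-)+\alpha .$$
For any $c_n>0$, formula (6) shows that $c_n(\mathcal R(\widehat F_n)-m)$ converges in distribution if and only if $c_n\widehat F_n\psi_F$ does. The dependence and integrability conditions of Theorem 3.2 in [17] can therefore be replaced by one scalar central limit theorem, which is also necessary. Stable and long-memory limits are covered as well. By Example 2.3, the condition on $a$ in Theorem 3.1 cannot be weakened. ◇

Conditions (c) and (d) refer to all finitely supported distributions. The next result shows that the obstruction is not confined to exceptional or discrete ones.

**Theorem 3.3.** *Let $\rho$ be coherent. Let $F\in\mathbf F_1$ be continuous, and strictly increasing on $\{0<F<1\}$. Assume that for some score $\psi$ we have $\mathcal R(\widehat F_n)-\mathcal R(F)=O_{\mathbb P}(n^{-1/2})$ for every sequence in $\mathcal M(F,\psi,1)$.*

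*Then there is $\alpha\in[1/2,1)$ such that $\mathcal R(F)=\mathcal R_\alpha(F)$ and $\psi$ is $F$-a.s. a non-zero multiple of $U_\alpha(\cdot-\mathcal R_\alpha(F))$. Moreover, $\mathcal R(G)=\mathcal R_\alpha(G)$ whenever $\mathcal R_\alpha(G)=\mathcal R_\alpha(F)$, $G\ll F$, and $\|dG/dF-1\|_\infty$ is small enough.*

### 3.2 Bootstrap consistency

Let $l_n$ be any divisor of $n$. Arrange $X_1,\dots,X_n$ on a circle and draw $n/l_n$ blocks of length $l_n$ with independent, uniformly distributed starting points. Let $\widehat F_n^*$ be the empirical distribution function of the resulting sample.

**Corollary 3.4.** *Let $\rho$ be a shortfall risk measure, and let $(X_i)$ be stationary and ergodic with marginal $F\in\mathbf F_1$. In the notation of Remark 3.2, assume $d_+=d_-=d$ and $\widehat F_n\psi_F=O_{\mathbb P}(n^{-1/2})$. If the conditional law of one of*
$$\sqrt n\,\big(\mathcal R(\widehat F_n^*)-\mathcal R(\widehat F_n)\big),\qquad \sqrt n\,(\widehat F_n^*\psi_F-\widehat F_n\psi_F)/d$$
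*given the data converges weakly in probability to $\mathrm N_{0,s^2}$, then so does that of the other.*

### 3.3 Comparison with the Value at Risk and spectral risk measures

In this subsection $F$ is continuous, has a finite second moment, and has a continuous positive derivative on $\{0<F<1\}$. Let $q_\alpha$ be its $\alpha$-quantile, that is, its Value at Risk. Let $\mu$ be a probability measure on $[0,1)$ with $\int(1-\alpha)^{-1}\mu(d\alpha)<\infty$. We consider the spectral risk functional
$$\mathcal R^\mu(G):=\int\mathrm{AV@R}_\alpha(G)\,\mu(d\alpha),\qquad \mathrm{AV@R}_\alpha(G):=\frac1{1-\alpha}\int_\alpha^1G^{\leftarrow}(u)\,du .$$
Its influence function at $F$ is $\psi^\mu:=\int\psi_\alpha\,\mu(d\alpha)$. Here $\psi_\alpha$ is the $F$-centered version of $x\mapsto(x-q_\alpha)^+/(1-\alpha)$ for $\alpha>0$, and of $x\mapsto x$ for $\alpha=0$. Put $S:=\operatorname{supp}\mu\cap(0,1)$.

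**Theorem 3.5.** *(i) Let $S$ be finite, and let $(X_i)$ be stationary and ergodic with marginal $F$. Then (5) holds for $\mathcal R^\mu$ and $\psi^\mu$ if $\widetilde\alpha(n)=o(n^{-1/3})$. It also holds if $\widehat F_n(q_\alpha)-\alpha=O_{\mathbb P}(n^{-1/2})$ for all $\alpha\in S$.*

*(ii) Let $S$ be arbitrary and $\limsup_nn^{1/3}a(n)>0$. Let $\Psi$ be a finite-dimensional space of scores for $F$ that misses at least one of the functions*
$$\psi^\mu,\qquad \mathbb 1_{(-\infty,q_\alpha]}-\alpha\quad(\alpha\in S).\tag{7}$$
*Then for some sequence in $\bigcap_{\psi\in\Psi}\mathcal M(F,\psi,a)$, the error $\sqrt n(\mathcal R^\mu(\widehat F_n)-\mathcal R^\mu(F))$ has no centered normal limit.*

The functions in (7) are linearly independent, since $\psi^\mu$ is continuous and not $F$-a.s. constant. From the rate $n^{-1/3}$ on, one therefore needs exactly $1+|S|$ scores. This is the dimension in which Fissler and Ziegel [11] elicit $\mathcal R^\mu$. If $S$ is infinite, no finite number of scores will do.

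The Value at Risk is elicitable, but it is not continuous on simplices and so is outside the scope of Theorem 2.2. Its asymptotic normality under strong mixing is studied in [21]. Of the three risk measures compared in [17], it turns out to be the most demanding.

**Theorem 3.6.** *Let $\alpha\in(0,1)$ and $\psi:=(\alpha-\mathbb 1_{(-\infty,q_\alpha]})/F'(q_\alpha)$.*

*(i) If a stationary sequence with marginal $F$ satisfies $\widetilde\alpha(n)=o(1/n)$ and $\widehat F_n\psi=O_{\mathbb P}(n^{-1/2})$, then $\widehat F_n^{\leftarrow}(\alpha)-q_\alpha=\widehat F_n\psi+o_{\mathbb P}(n^{-1/2})$.*

*(ii) If $\limsup_n n\,a(n)>0$, then there is a sequence in $\mathcal M(F,\psi,a)$ for which $(\psi(X_i))$ is i.i.d. and $\sqrt n(\widehat F_n^{\leftarrow}(\alpha)-q_\alpha)$ has no non-degenerate normal limit.*

| | $\mathrm{V@R}_\alpha$ | $\mathrm{AV@R}_\alpha$ | expectile |
|---|---|---|---|
| necessary and sufficient condition | $a(n)=o(n^{-1})$ | $a(n)=o(n^{-1/3})$ | none |

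*Table 1: Rates $a$ for which a central limit theorem for the influence function carries over to the empirical risk measure, for all stationary and ergodic sequences with $\beta\le a$. The same table holds with $\widetilde\alpha$ in place of $\beta$.*

## 4 Proofs of Theorems 2.2 and 2.4

Let $V$ be the space of signed measures on $A$ with total mass zero. For $F\in\Delta^\circ$, the linear forms on $V$ are exactly the maps $v\mapsto vg$ with $g$ a score for $F$.

**Definition 4.1.** A point $F\in\Delta^\circ$ is *curved* if the following holds for $T$ or for $-T$. There are a score $g\ne0$ for $F$, a quadratic form $Q$ on $V$, and $w\in V$ with $wg=0$ and $Q(w)>0$, such that
$$T(F+u)-T(F)\ge ug+Q(u)\tag{8}$$
for all sufficiently small $u\in V$ for which the right-hand side is positive.

### 4.1 Auxiliary lemmas

**Lemma 4.2.** *Let $G_1,G_2,G_3\in\Delta^\circ$ and $c\in\mathbb R$. If $T>c$ on the segments $[G_1,G_2]$ and $[G_2,G_3]$, and $T(H)\le c$ for some $H\in[G_1,G_3]$, then $T$ has a curved point.*

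**Proof.** The three points are not collinear. After prolonging the two segments slightly beyond $G_1$ and $G_3$, we may assume instead that $H$ lies in the relative interior of the triangle. Choose affine coordinates $(s,t,z)\in\mathbb R\times\mathbb R\times\mathbb R^{|A|-3}$ in which
$$G_1=(-1,0,0),\qquad G_2=(0,1,0),\qquad G_3=(1,0,0).$$
Then $H=(s_0,t_0,0)$ with $0<t_0<1$. For small $\delta,\eta>0$ the compact set
$$D:=\{0\le t\le1-|s|,\ |z|\le\delta\}$$
lies in $\Delta^\circ$, and $T\ge c+\eta$ on $D\cap\{t=1-|s|\}$. Put $\varphi:=t+t_0s^2/2-2|z|^2/\delta^2$, and let $F$ maximize
$$\varphi-(2/\eta)(T-c)^+$$
over $D$. This function is at least $t_0$ at $H$. It is at most $t_0/2$ where $t=0$, and it is negative where $t=1-|s|$ or $|z|=\delta$. Hence $F$ is an interior point of $D$, and for small $u$
$$(T(F+u)-c)^+\ge(T(F)-c)^++\tfrac\eta2\big(\varphi(F+u)-\varphi(F)\big).$$
Write the last term as $ug+Q(u)$. If it is positive, the left-hand side equals $T(F+u)-c$, and (8) follows. We have $g\neq0$ because $\partial_t\varphi=1$. If $s_F$ is the first coordinate of $F$, then $w:=(1,-t_0s_F,0)$ satisfies $wg=0$ and $Q(w)=\eta t_0/4>0$. □

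**Lemma 4.3.** *If $T$ has neither a local extremum nor a curved point, then it is a Z-functional.*

**Proof.** For $|A|=2$ this says that a continuous function on an interval without local extrema is strictly monotone. Let $|A|\ge3$. Hyperplanes and boundaries refer to the affine hull of $\Delta$.

*Step 1.* The connected components of $\{T>c\}\cap\Delta^\circ$ are open, hence polygonally connected. By Lemma 4.2 and induction on the number of edges, they are convex. The same holds for $\{T<c\}\cap\Delta^\circ$. For every $\eta>0$, a connected subset of $\{T=c\}\cap\Delta^\circ$ lies in one component of $\{T>c-\eta\}$ and in one component of $\{T<c+\eta\}$. Therefore $T=c$ on its convex hull.

*Step 2.* Call a hyperplane $H$ a *leaf* if it meets $\Delta^\circ$ and $T$ is constant on $H\cap\Delta^\circ$. Let $O$ be a component of $\{T>c\}\cap\Delta^\circ$. We claim that a leaf passes through every $F\in\partial O\cap\Delta^\circ$.

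We have $T=c$ on $\partial O\cap\Delta^\circ$. Near any point of this set, and in suitable coordinates, $O$ is the strict epigraph of a convex function on a ball. By Step 1 the convex hull of the graph does not meet $O$, so this function is affine. Now let $H$ support $O$ at $F$. At every point of $H\cap\partial O\cap\Delta^\circ$ the boundary is locally a hyperplane, and this hyperplane must be $H$. Thus $H\cap\partial O\cap\Delta^\circ$ is open and closed in the connected set $H\cap\Delta^\circ$. Hence $H$ is a leaf.

*Step 3.* By continuity, a limit of leaves that meets $\Delta^\circ$ is a leaf. Let $F\in\Delta^\circ$. There are $G_j\to F$ with $T(G_j)>T(F)$. The segment $[G_j,F]$ contains a boundary point of a component of $\{T>T(F)\}$. By Step 2 and compactness, some leaf $H_F$ passes through $F$. It is unique, since two different leaves through $F$ would make $T$ constant on an open set by Step 1. Uniqueness and compactness show that $F\mapsto H_F$ is continuous.

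*Step 4.* Suppose that $T(G)=T(F)$ for some $G\in\Delta^\circ\setminus H_F$. The restriction of $T$ to $[F,G]$ attains its maximum or its minimum at an inner point $F'$. The segment is not contained in $H_{F'}$, for otherwise $H_{F'}=H_F$. Hence it is transversal to $H_{F'}$, and it meets $H_{F''}$ for all $F''$ near $F'$. Every value of $T$ near $F'$ is therefore taken on the segment. So $F'$ is a local extremum, a contradiction.

Consequently $T-T(F)$ has a constant non-zero sign on each side of $H_F$. The two signs differ because $F$ is not a local extremum. This is (3). □

The next lemma provides the hidden regimes.

**Lemma 4.4.** *Let $b\in(0,1]$, $\theta:=b/(1+b)$ and $\limsup_nn^ba(n)>0$. Then there are $y_0>0$ and a stationary $\beta$-mixing sequence $(J_i)$ with values in $\mathbb N_0$, with $\beta\le a$ and $p:=\mathbb P[J_0\ge1]<1$, that have the following property. For every $\lambda\in(0,1)$ there are integers $n_k\to\infty$ such that, with $\Omega_k:=\{J_1,\dots,J_{n_k}<k\}$,*

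*(i) $\liminf_k\mathbb P[\Omega_k]\ge1-\lambda$;*

*(ii) $n_k^\theta\,\mathbb P[J_0\ge k]\to y_0\lambda^\theta$;*

*(iii) if $b<1$, then $\mathbb 1_{\Omega_k}(n_k^\theta\tau_{n_k}+y)\to0$ in probability, where*
$$\tau_n:=\frac1n\sum_{i=1}^n(\mathbb 1_{\{J_i\ge1\}}-p),\qquad y:=(1-p)y_0\lambda^\theta .$$

**Proof.** Choose $\kappa\in(0,1/4]$ and integers $L_1<L_2<\cdots$ such that $a(L_k)\ge4p_k$, where $p_k:=\kappa L_k^{-b}$. By thinning the sequence we may assume that $p_{k+1}\le p_k/(k+1)$ and, if $b<1$, that $L_{k-1}L_k^{b-1}\to0$. Then $\sum_{j\ge k}p_j\le2p_k$ and $\sum_{j\ge k}p_j\sim p_k$.

Let $\eta^k_i$, for $k\in\mathbb N$ and $i\in\mathbb Z$, be independent Bernoulli variables with mean $r_k:=p_k/L_k$. Put
$$\xi_i^k:=\max_{i-L_k<j\le i}\eta^k_j,\qquad J_i:=\max\{k:\xi^k_i=1\},$$
with $\max\emptyset:=0$. We have $\mathbb P[\xi_0^k=1]\le p_k$ and $\mathbb P[\xi_0^k=1]\sim p_k$. Hence $J_i$ is a.s. finite, $p\le1/2$, and $\mathbb P[J_0\ge k]\sim p_k$.

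Replace all $\eta_j^k$ with $j\le0$ by independent copies. This produces a copy of $(J_i)_{i\ge n}$ that is independent of the past. It equals the original unless some $\eta_j^k$ with $n-L_k<j\le0$, or its copy, equals $1$. If $k(n)$ is the first index with $L_k>n$, then
$$\beta(n)\le2\sum_{k\ge k(n)}p_k\le4p_{k(n)}\le a(L_{k(n)})\le a(n).$$
In particular $\beta(n)\to0$.

Put $n_k:=\lceil\lambda/r_k\rceil$. Then $\mathbb P[\Omega_k^c]\le\sum_{j\ge k}(n_k+L_j)r_j\to\lambda$, which is (i). Also $n_k^\theta p_k\to\kappa^{1-\theta}\lambda^\theta$, which is (ii) with $y_0:=\kappa^{1-\theta}$.

On $\Omega_k$ we have $\mathbb 1_{\{J_i\ge1\}}=\zeta_i:=\max_{j<k}\xi^j_i$ for $1\le i\le n_k$. By independence,
$$p-\mathbb E[\zeta_0]=\mathbb P[\zeta_0=0]\,\mathbb P[J_0\ge k]\sim(1-p)p_k .$$
The sequence $(\zeta_i)$ is $L_{k-1}$-dependent. Hence the variance of $n_k^{\theta-1}\sum_{i=1}^{n_k}\zeta_i$ is
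$$O(L_{k-1}n_k^{2\theta-1})=O(L_{k-1}L_k^{b-1})=o(1).$$
This proves (iii). □

We turn regimes into observations as follows. Let $F$ be any distribution, and let $h$ satisfy $|h|\le1$ and $Fh=0$. Let $(\xi_i)$ be a stationary $\{0,1\}$-valued sequence with mean $p$. Given $(\xi_i)$, draw the $X_i$ independently from the laws
$$\big(1+(\xi_i-p)h\big)F .$$
We call $(X_i)$ the *$h$-tilted sequence* driven by $(\xi_i)$. It is stationary with marginal $F$, and its $\beta$-coefficients are at most those of $(\xi_i)$. If $\psi$ is a score with $F(\psi h)=0$, then $(\psi(X_i))$ is a martingale difference sequence. With $\tau_n:=n^{-1}\sum_{i\le n}(\xi_i-p)$, conditional independence gives
$$\widehat F_nf-Ff=\tau_nF(fh)+N_n(f),\qquad\mathbb E[N_n(f)^2]\le Ff^2/n,\tag{9}$$
for every $f\in L^2(F)$.

**Lemma 4.5.** *Let $F$ be a curved point of $T$, and let $\psi$ be any score for $F$.*

*(i) If $\limsup_nn^{1/3}a(n)>0$, then (4) fails for some sequence in $\mathcal M(F,\psi,a)$.*

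*(ii) If $0<b<1/3$, then $\sqrt n(T(\widehat F_n)-T(F))$ is not bounded in probability for some sequence in $\mathcal M(F,\psi,a_b)$.*

*(iii) If $0<b<1/3$, then $T$ is slow at $F$.*

**Proof.** By symmetry we may assume that (8) holds for $T$. There is $v\in V$ with $v\psi=0$ such that
$$\text{(I)}\ \ vg=0\text{ and }Q(v)>0,\qquad\text{or}\qquad\text{(II)}\ \ vg<0 .$$
Indeed, if (II) is impossible, then $g$ vanishes on $\{v\in V:v\psi=0\}$. This subspace has codimension at most one, so it equals the kernel of $g$, and we can take $v=w$. After scaling, $v=hF$ with $|h|\le1$.

For (i) and (ii) apply Lemma 4.4, with $b=1/3$ in the case of (i). Let $(X_i)$ be the $h$-tilted sequence driven by $\mathbb 1_{\{J_i\ge1\}}$. It belongs to the required class, and by (9)
$$u_n:=\widehat F_n-F=\tau_nv+O_{\mathbb P}(n^{-1/2}).$$
Along $n=n_k$ and on $\Omega_k$, Lemma 4.4(iii) and $\theta\le1/4$ yield
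$$u_ng+Q(u_n)=\begin{cases}\widehat F_ng+n^{-2\theta}\big(y^2Q(v)+o_{\mathbb P}(1)\big)&\text{in case (I)},\\[1mm] n^{-\theta}\big(y|vg|+o_{\mathbb P}(1)\big)&\text{in case (II)}.\end{cases}\tag{10}$$
In case (I), $(g(X_i))$ is a martingale difference sequence as well. So $\sqrt n\,\widehat F_ng\leadsto\mathrm N_{0,\sigma^2}$ with $\sigma^2=Fg^2>0$.

If $b<1/3$, or in case (II), it follows from (8) and (10) that $\sqrt{n_k}\,(T(\widehat F_{n_k})-T(F))$ tends to $+\infty$ in probability on $\Omega_k$. With $\lambda<1/2$, this proves (ii), and it proves (i) in case (II).

It remains to treat $b=1/3$ in case (I). Then $2\theta=1/2$. With $\Phi$ the standard normal distribution function, (8) and (10) give
$$\liminf_k\mathbb P[T(\widehat F_{n_k})>T(F)]\ge\Phi\big(y^2Q(v)/\sigma\big)-\lambda=\Phi(c\sqrt\lambda)-\lambda ,$$
where $c>0$ does not depend on $\lambda$. For small $\lambda$ the right-hand side exceeds $1/2$. This completes the proof of (i).

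(iii) In both cases, (8) gives $\kappa>0$ such that $T(F-\varepsilon v)-T(F)\ge\kappa\varepsilon^2$ for all small $\varepsilon>0$. Put
$$L:=\lceil n^{1/(1+b)}\rceil,\qquad r:=L^{-1-b}/6 .$$
Let $(\eta_i)$ be i.i.d. Bernoulli with mean $r$, and let $\xi_i:=\max_{i-L<j\le i}\eta_j$. Its mean $p$ lies in $[L^{-b}/12,\,L^{-b}/6]$. As in Lemma 4.4, $\beta(k)\le2rL\,\mathbb 1_{\{k<L\}}\le k^{-b}$. Hence the $h$-tilted sequence belongs to $\mathcal M(F,\psi,a_b)$.

With probability at least $1-(n+L)r\ge2/3$ we have $\xi_1=\dots=\xi_n=0$. So the law $P$ of $(X_1,\dots,X_n)$ satisfies $P\ge\frac23G^{\otimes n}$, where $G:=F-pv$ tends to $F$ as $n\to\infty$. Let
$$B:=\{|\widehat T_n-T(G)|<\kappa p^2/2\}.$$
Either $G^{\otimes n}[B^c]\ge2/5$, or $P[B]\ge\frac23\cdot\frac35=\frac25$. On $B$ we have $|\widehat T_n-T(F)|>\kappa p^2/2$. Since $p$ is of exact order $n^{-b/(1+b)}$, the claim follows. □

### 4.2 Main part of the proofs

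**Proof of Theorem 2.2.** (i) Let $T$ be a Z-functional. By ergodicity, a.s. $\widehat F_n\in\Delta^\circ$ for all large $n$. Hence (2) and (3) imply (4).

Conversely, let $T$ be $a$-balanced. Applying (4) to i.i.d. sequences shows that $T$ has no local extremum. By Lemma 4.5(i) it has no curved point. By Lemma 4.3 it is a Z-functional.

(ii) For $G$ near $F$ we have
$$|T(G)-T(F)-G\psi_F|\le C|G-F|^2.\tag{11}$$
By (15) in the Appendix, $|\widehat F_n-F|=o_{\mathbb P}(n^{-1/4})$. This gives (5), and the last assertion follows from (2). □

**Proof of Theorem 2.4.** Part (i) follows from Lemmas 4.3 and 4.5(iii).

By (16) in the Appendix, $\mathbb E|\widehat F_n-F|=O(n^{-b/(1+b)})$ uniformly over all sequences with $\widetilde\alpha\le a_b$. Moreover, $\mathbb E[(\widehat F_n\psi_F)^2]=F\psi_F^2/n$ on $\mathcal M(F,\psi_F,a_b)$. Since (11) holds locally uniformly in $F$, this proves (ii).

For (iii), normalize $\psi_F$ to have Euclidean norm one as a form on $V$. Then $F\psi_F^2$ is bounded in $F$. For $G$ near $F$, the orthogonal projection of $G$ onto $\{H:H\psi_F=0\}$ lies at distance $|G\psi_F|$ from $G$, and by (3) $T$ takes the value $T(F)$ there. Hence $|T(G)-T(F)|\le C|G\psi_F|$ locally uniformly, which gives (iii). □

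## 5 Remaining proofs

### 5.1 Proof of Theorem 3.1

*Step 1: (a) implies (b).* Put $m:=\mathcal R(F)$ and $L(t):=\int\ell(x-t)\,dF(x)$. This function is convex and non-increasing, and it takes both signs. Hence its one-sided derivatives at its zero $m$ are strictly negative. They equal $-d_+$ on the right and $-d_-$ on the left, with $d_\pm$ as in Remark 3.2.

Let $(G_n)$ be any sequence in $\mathbf F_1$ such that $G_nf\to Ff$ for the countably many functions
$$f=\ell(\cdot-m-\delta)\quad(\delta\in\mathbb Q),\qquad f=\ell'_\pm(\cdot-m).\tag{12}$$
Define $L_n$ and $m_n$ from $G_n$ as above. Then $m_n\to m$, and $m_n-m$ has the sign of $L_n(m)=G_n\psi_F$. If $m<m_n<m+\delta$, convexity gives
$$\frac{L_n(m)-L_n(m+\delta)}{\delta}\le\frac{L_n(m)}{m_n-m}\le\int\ell'_-(x-m)\,dG_n(x).$$
Let first $n\to\infty$ and then $\delta\downarrow0$. The middle term tends to $d_+$ along the indices with $m_n>m$. In the same way it tends to $d_-$ along those with $m_n<m$. Thus (6) holds with $G_n$ in place of $\widehat F_n$. By the ergodic theorem this applies a.s. to $G_n=\widehat F_n$.

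*Step 2.* By (2), condition (b) implies (c) and (d). By Lemma 4.5, each of (c) and (d) excludes curved points on all simplices, and $\mathcal R$ is slow at every curved point. For the equivalence and the last assertion, it thus suffices to derive (a) from the absence of curved points. This is done in Steps 3 and 4.

*Step 3: construction of $\ell$.* For $F,G\in\Delta_A^\circ$ choose $H\in\Delta_A^\circ$ stochastically larger than both. By monotonicity, $\mathcal R\ge\mathcal R(F)\wedge\mathcal R(G)$ on $[F,H]\cup[H,G]$. By Lemma 4.2 the same holds on $[F,G]$. Symmetrically, $\mathcal R\le\mathcal R(F)\vee\mathcal R(G)$ on $[F,G]$. Both inequalities extend to $\Delta_A$ by continuity. Hence $\{\mathcal R\le0\}$ and $\{\mathcal R>0\}$ are convex subsets of $\Delta_A$.

We now follow the idea of [23]. Let $A\supseteq\{-1,1\}$. As $\mathcal R(\delta_x)=x$, both sets have interior points, and the first one is closed. Separating them gives a function $\ell_A$ on $A$ that takes both signs and satisfies
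$$\mathcal R(G)\le0\iff G\ell_A\le0\qquad(G\in\Delta_A).\tag{13}$$
Clearly $\ell_A(x)>0$ for $x>0$. For $x<0$, applying (13) to $(1-s)\delta_x+s\delta_1$ with small $s>0$ shows that $\ell_A(x)<0$. A function taking both signs is determined by (13) up to a positive factor. Under the normalization $\ell_A(1)=1$, the $\ell_A$ are therefore the restrictions of one function $\ell:\mathbb R\to\mathbb R$.

*Step 4: properties of $\ell$.* Suppose that $G,G'$ are finitely supported with $G\ell>G'\ell$. Choose a small $s>0$ and a distribution $H$ on $\{-1,1\}$ with $sG'\ell+(1-s)H\ell=0$. By (13),
$$\mathcal R(sG'+(1-s)H)\le0<\mathcal R(sG+(1-s)H).$$
For $G=\delta_x$ and $G'=\delta_{x'}$ with $x<x'$, this contradicts monotonicity. For $G=\delta_{(x+x')/2}$ and $G'=(\delta_x+\delta_{x'})/2$ it contradicts convexity, because the law on the right is that of an average of two variables with the law on the left. Hence $\ell$ is non-decreasing and midpoint convex. So it is convex and continuous, and $\ell(0)=0$.

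If $\ell$ were not Lipschitz, then $\ell(x)/x\to\infty$ as $x\to\infty$. With $s:=2|\ell(-1)|/\ell(x)$, the laws $(1-s)\delta_{-1}+s\delta_x$ would then have positive risk and converge to $\delta_{-1}$ in the Wasserstein distance. This contradicts continuity.

Cash-invariance and (13) give (1) for finitely supported laws. By continuity, (1) extends to $\mathbf F_1$. This proves (a).

*Step 5: the coherent case.* If $\rho$ is positively homogeneous, then $\ell(t\,\cdot)$ also satisfies (13) for every $t>0$. Hence $\ell(tx)=\ell(t)\ell(x)$. Therefore $\ell(t)=t^r$ and $\ell(-t)=\ell(-1)t^r$ for some $r>0$. Convexity on both half-lines forces $r=1$, and convexity at $0$ forces $|\ell(-1)|\le1$. So $\ell$ is a multiple of $U_\alpha$ with $\alpha=1/(1+|\ell(-1)|)\in[1/2,1)$. Conversely, expectiles satisfy (a) by definition. □

### 5.2 Proof of Theorem 3.3

Put $m:=\mathcal R(F)$, $I:=\{0<F<1\}$ and
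$$\mathcal N:=\{h\in L^\infty(F):Fh=F(\psi h)=0\}.$$
By linear algebra, any $f\in L^1(F)$ with $F(fh)=0$ for all $h\in\mathcal N$ lies in the span of $1$ and $\psi$.

*Step 1.* We claim that there is $\delta\in(0,1)$ such that
$$\mathcal R((1+u)F)=m\qquad\text{for all }u\in\mathcal N\text{ with }\|u\|_\infty<\delta.\tag{14}$$
Otherwise there are $u_k\in\mathcal N$ with $\|u_k\|_\infty\to0$ and $\gamma_k:=|\mathcal R((1+u_k)F)-m|>0$. The map $u\mapsto\mathcal R((1+u)F)$ is Lipschitz for $\|\cdot\|_\infty$, say with constant $C$. Passing to a subsequence, we may assume
$$\sum_k\|u_k\|_\infty\le1,\qquad C\sum_{j>k}\|u_j\|_\infty\le\gamma_k/4 .$$
Let $(\zeta^k_i)_i$, $k\in\mathbb N$, be independent stationary symmetric Markov chains on $\{-1,1\}$ with flip probabilities $r_k\in(0,1/2)$. Given these chains, draw the $X_i$ independently from $(1+\sum_k\zeta_i^ku_k)F$. This sequence is a factor of a product of mixing systems, hence ergodic. It belongs to $\mathcal M(F,\psi,1)$.

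We choose the $r_k$ recursively. Given $r_1,\dots,r_{k-1}$, freeze all chains with index $j\ge k$ at their initial values $\sigma_j$. Conditionally on these values, the resulting sequence is ergodic with marginal $G_\sigma:=(1+\sum_{j\ge k}\sigma_ju_j)F$. So its empirical risk converges a.s. to $\mathcal R(G_\sigma)$. On the event $\{\sigma_k=1\}$, which has probability $1/2$, we have $|\mathcal R(G_\sigma)-m|\ge3\gamma_k/4$. Hence there is $n_k>n_{k-1}$ with $\sqrt{n_k}\,\gamma_k\ge k$ such that the frozen sequence satisfies
$$\mathbb P\big[|\mathcal R(\widehat F_{n_k})-m|\ge\gamma_k/2\big]\ge2/5 .$$
Put $r_k:=2^{-k}/(10n_k)$. The probability that some chain with index $j\ge k$ flips by time $n_k$ is then at most $1/10$. So for the actual sequence the displayed probability is at least $3/10$, for every $k$. This contradicts the hypothesis and proves (14).

*Step 2.* Let $G=(1+u)F$ be as in (14), and let $X$ have law $G$. Since $\rho$ is sublinear and continuous, there is a bounded $Z$ with $\mathbb E[ZY]\le\rho(Y)$ for all $Y\in L^1$ and with equality at $Y=X$. Monotonicity and cash-invariance give $Z\ge0$ and $\mathbb E[Z]=1$. Let $\varphi_G$ be the right-continuous quantile function of $Z$, extended to $[0,1]$ by its limits. By law-invariance and the Hardy–Littlewood inequality,
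$$\Lambda(H):=\int_0^1\varphi_G(t)H^{\leftarrow}(t)\,dt\le\mathcal R(H)\qquad(H\in\mathbf F_1),$$
with equality at $H=G$. In view of (14), $\varepsilon\mapsto\Lambda(G+\varepsilon hF)$ has a local maximum at $0$ for every $h\in\mathcal N$.

Let $\overline\varphi$ be a primitive of $\varphi_G$. Then
$$\Lambda(H)-\Lambda(G)=-\int\big(\overline\varphi(H(x))-\overline\varphi(G(x))\big)\,dx .$$
As $G$ is strictly increasing on $I$, the function $\overline\varphi$ is differentiable at $G(x)$ for all but countably many $x\in I$. Dominated convergence and integration by parts now give
$$0=-\int\varphi_G(G(x))\,F\big(h\mathbb 1_{(-\infty,x]}\big)\,dx=F(K_Gh),\qquad K_G(x):=\int_m^x\varphi_G(G(t))\,dt .$$
Thus $K_G$ lies in the span of $1$ and $\psi$. It is convex, non-decreasing and not constant on $I$. Put $K:=K_F$ and $\psi_0:=K-FK$. It follows that $\psi$ is a non-zero multiple of $\psi_0$. It also follows that $\varphi_G\circ G=c_GK'$ on $I$ for some $c_G>0$, where $K'$ is the right derivative.

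*Step 3.* Since $G$ is continuous, $\int\varphi_G(G)\,dG=1$ and $m=\Lambda(G)=\int x\,\varphi_G(G(x))\,dG(x)$. Hence
$$\int(x-m)K'(x)\,dG(x)=0$$
for all $G$ as in (14). Taking $G=F$ shows that $m\in I$ and that $K'$ is positive somewhere in $I$ to the left of $m$. Varying $G$ shows that, for some $c\neq0$,
$$(x-m)K'(x)=c\,\psi_0(x).$$
This holds $F$-a.s., hence everywhere on $I$ by right-continuity. In particular $\psi_0(m)=0$. Dividing by $x-m$ and letting $x\downarrow m$ gives $K'(m)=cK'(m)$, so $c=1$.

Therefore $\psi_0(x)/(x-m)$ is constant on either side of $m$ in $I$. Both constants are positive, and by convexity the right one is at least the left one. So $\psi_0$ is a multiple of $U_\alpha(\cdot-m)$ with $\alpha\in[1/2,1)$. Finally, $F\psi_0=0$ means $\mathcal R_\alpha(F)=m$, and the last assertion of the theorem is (14). □

### 5.3 Proof of Corollary 3.4

We first show that $\widehat F_n^*f\to Ff$ in probability for every $f\in L^1(F)$. Since $\mathbb E|\widehat F_n^*f|\le F|f|$, it suffices to treat bounded $f$. Along the indices with $l_n\le\sqrt n$, the conditional mean of $\widehat F_n^*f$ is $\widehat F_nf$ and its conditional variance is at most $\|f\|_\infty^2/\sqrt n$. Along the other indices, the $L^1$ ergodic theorem applies to each block, because a block consists of at most two stretches of consecutive observations.

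Apply Step 1 of Section 5.1 along subsequences on which this convergence is almost sure for the functions in (12). This gives
$$\mathcal R(\widehat F_n^*)-\mathcal R(F)=(1+o_{\mathbb P}(1))\,\widehat F_n^*\psi_F/d .$$
If either of the two statistics converges as stated, then it is bounded in probability. By (6) and the last display, $\widehat F_n^*\psi_F=O_{\mathbb P}(n^{-1/2})$ in both cases. Hence the two statistics differ by $o_{\mathbb P}(1)$. □

### 5.4 Proof of Theorem 3.5

For $\alpha\in(0,1)$ we have $\mathrm{AV@R}_\alpha(G)=\min_t\{t+(1-\alpha)^{-1}\int(x-t)^+dG(x)\}$, and the minimum is attained at $G^\leftarrow(\alpha)$. Therefore
$$\mathcal R^\mu(\widehat F_n)-\mathcal R^\mu(F)=\widehat F_n\psi^\mu+\int_{(0,1)}\frac{r_{n,\alpha}}{1-\alpha}\,\mu(d\alpha),\qquad r_{n,\alpha}:=\min_t\int_{q_\alpha}^t(\widehat F_n(x)-\alpha)\,dx\le0 .$$

(i) By monotonicity of $\widehat F_n$,
$$|r_{n,\alpha}|\le|\widehat F_n^\leftarrow(\alpha)-q_\alpha|\;|\widehat F_n(q_\alpha)-\alpha| .$$
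The first factor tends to zero a.s. by ergodicity, which settles the second case. In the first case, apply (15) at $q_\alpha$ and at $q_\alpha\pm\eta n^{-1/4}$ for arbitrary $\eta>0$. Since $F'(q_\alpha)>0$, both factors are $o_{\mathbb P}(n^{-1/4})$.

(ii) If a score $f$ does not belong to $\Psi$, then there is $h$ with $|h|\le1$, $Fh=0$, $F(\psi h)=0$ for all $\psi\in\Psi$, and $F(fh)>0$. We use the $h$-tilted sequence driven by $\mathbb 1_{\{J_i\ge1\}}$, with $(J_i)$ from Lemma 4.4 for $b=1/3$. It belongs to the required class. All statements below are along $n=n_k$ and on $\Omega_k$.

If $\psi^\mu\notin\Psi$, take $f=\psi^\mu$. By (9), $\sqrt n\,\widehat F_n\psi^\mu\to-\infty$ in probability. Since $r_{n,\alpha}\le0$, the claim follows.

If $\psi^\mu\in\Psi$, take $f=\mathbb 1_{(-\infty,q_{\alpha_0}]}-\alpha_0\notin\Psi$ with $\alpha_0\in S$. By continuity there are a compact neighbourhood $B\subset(0,1)$ of $\alpha_0$ and constants $w,C>0$ such that
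$$F\big(h\mathbb 1_{(-\infty,t]}\big)\ge w\qquad\text{and}\qquad F'(t)\le C$$
for all $t$ in a neighbourhood of $\{q_\alpha:\alpha\in B\}$. Note that $\mu[B]>0$. Put $s:=yw/(2C)$ and $t_{n,\alpha}:=q_\alpha+sn^{-1/4}$. By (9), uniformly in $\alpha\in B$,
$$r_{n,\alpha}\le sn^{-1/4}\big(\widehat F_n(t_{n,\alpha})-\alpha\big)\le-n^{-1/2}\Big(\frac{y^2w^2}{4C}+o_{\mathbb P}(1)\Big)+sn^{-1/4}N_n\big(\mathbb 1_{(-\infty,t_{n,\alpha}]}\big).$$
By Fubini's theorem, the last term contributes $O_{\mathbb P}(n^{-3/4})$ to the integral over $B$. Hence
$$\sqrt n\big(\mathcal R^\mu(\widehat F_n)-\mathcal R^\mu(F)\big)\le\sqrt n\,\widehat F_n\psi^\mu-2c\sqrt\lambda+o_{\mathbb P}(1),$$
with $c>0$ independent of $\lambda$. Let $\sigma^2:=F(\psi^\mu)^2>0$. By (2), the probability that the left-hand side is below $-c\sqrt\lambda$ has lower limit at least $\Phi(c\sqrt\lambda/\sigma)-\lambda$. This exceeds $1/2$ for small $\lambda$, which excludes a centered normal limit. □

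### 5.5 Proof of Theorem 3.6

(i) We follow the scheme of Ghosh [12]. Fix $t\in\mathbb R$. Let $I_n$ be the half-open interval between $q_\alpha$ and $q_\alpha+t/\sqrt n$, so that $\delta_n:=F[I_n]=O(n^{-1/2})$. Apply Lemma A.1 with $l=\lceil\sqrt n\rceil$. For every $\eta>0$,
$$\sum_{k<l}\big(\delta_n\wedge\widetilde\alpha(k)\big)\le(\eta l+1)\delta_n+l\,\widetilde\alpha(\lceil\eta l\rceil)=O(\eta)+o(1).$$
Also $\sqrt n\,\widetilde\alpha(l)\to0$. Hence $\widehat F_n[I_n]-\delta_n=o_{\mathbb P}(n^{-1/2})$, and therefore
$$\big\{\sqrt n(\widehat F_n^\leftarrow(\alpha)-q_\alpha)\le t\big\}=\big\{\widehat F_n(q_\alpha+t/\sqrt n)\ge\alpha\big\}=\big\{\sqrt n\,\widehat F_n\psi\le t+o_{\mathbb P}(1)\big\}.$$
Since $\sqrt n\,\widehat F_n\psi$ is bounded in probability, applying this identity on fine finite grids of values $t$ proves the claim.

(ii) Take $(J_i)$ from Lemma 4.4 with $b=1$, and put $s_k:=\mathbb P[J_0\ge k]$. Let $(W_i)$ be i.i.d. uniform on $(0,1)$ and independent of $(J_i)$. Then
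$$W_i':=s_{J_i+1}+W_i\,(s_{J_i}-s_{J_i+1})$$
is uniform on $(0,1)$, and a.s. $W_i'>s_k$ whenever $J_i<k$. Using further independent coin tosses, set $X_i:=F^\leftarrow(\alpha W_i)$ with probability $\alpha$, and $X_i:=F^\leftarrow(\alpha+(1-\alpha)W_i')$ otherwise. This sequence belongs to $\mathcal M(F,\psi,a)$, and $(\psi(X_i))$ is i.i.d.

On $\Omega_k$, none of $X_1,\dots,X_{n_k}$ lies in the interval $(q_\alpha,\,F^\leftarrow(\alpha+(1-\alpha)s_k)]$. By Lemma 4.4(ii) the length of this interval is asymptotic to $2c\sqrt{\lambda/n_k}$, with $c>0$ independent of $\lambda$. The empirical quantile is one of the observations, so
$$\limsup_k\,\mathbb P\big[0<\sqrt{n_k}\,(\widehat F_{n_k}^\leftarrow(\alpha)-q_\alpha)<c\sqrt\lambda\,\big]\le\lambda\qquad\text{for every }\lambda\in(0,1).$$
A non-degenerate normal law gives the interval $(0,c\sqrt\lambda)$ a mass of order $\sqrt\lambda$ as $\lambda\downarrow0$. It therefore cannot be the limit. □

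## A A moment bound under $\widetilde\alpha$-dependence

**Lemma A.1.** *Let $(X_i)$ be stationary with marginal $F$. Let $I=(x,x']$ with $-\infty\le x\le x'<\infty$, and put $\delta:=F[I]$ and $\widetilde\alpha(0):=1$. Then for all $n,l\in\mathbb N$,*
$$\mathbb E\big|\widehat F_n[I]-\delta\big|\le2\widetilde\alpha(l)+3\Big(\frac1n\sum_{k=0}^{l-1}\big(\delta\wedge\widetilde\alpha(k)\big)\Big)^{1/2}.$$

**Proof.** Put $Y_i:=\mathbb 1_I(X_i)-\delta$. Then $\|\mathbb E[Y_k\mid\mathcal F_0]\|_1\le2\widetilde\alpha(k)$ and $|\mathbb E[Y_0Y_k]|\le2(\delta\wedge\widetilde\alpha(k))$. Let $B_j$ be the sum of the $Y_i$ with $(j-1)l<i\le jl\wedge n$, and let $B_j':=\mathbb E[B_j\mid\mathcal F_{(j-2)l}]$. We have
$$\sum_j\|B_j'\|_1\le2n\,\widetilde\alpha(l),\qquad\sum_j\|B_j\|_2^2\le4n\sum_{k<l}\big(\delta\wedge\widetilde\alpha(k)\big).$$
The variables $B_j-B_j'$ with even $j$ are orthogonal, and so are those with odd $j$. Hence $\|\sum_j(B_j-B_j')\|_2^2\le2\sum_j\|B_j\|_2^2$, and the claim follows. □

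The choices $l=\lceil n^{3/4}\rceil$ and $l=\lceil n^{1/(1+b)}\rceil$ give, respectively,
$$\sup_x\mathbb E|\widehat F_n(x)-F(x)|=o(n^{-1/4})\qquad\text{if }\widetilde\alpha(n)=o(n^{-1/3}),\tag{15}$$
$$\sup_x\mathbb E|\widehat F_n(x)-F(x)|\le C_b\,n^{-b/(1+b)}\qquad\text{if }\widetilde\alpha(n)\le n^{-b}\text{ with }0<b<1.\tag{16}$$
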